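# A Short Proof of Strong Global Convergence for Adjoint-Optimized Neural PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unknown terms in partial differential equations (PDEs) are increasingly represented by neural networks and fitted to data by gradient descent, with the gradient supplied by an adjoint PDE. For semilinear parabolic PDEs whose source is an infinitely wide network, Riedl, Sirignano and Spiliopoulos proved that the trained solution converges weakly to the target data. The problem is non-convex, and its kernel operator has no spectral gap. We give a short proof of their theorem, which also shows that the loss tends to zero, so that the convergence is strong. One integration by parts shows that the loss is convex up to an error quadratic in the adjoint. By compactness, this error vanishes on average during training. The proof needs no second-level adjoints, maximal regularity estimates, stopping times or spectral decomposition.

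## 1 Introduction

Scientific machine learning combines physical models with neural networks (NNs) trained on data. One common design keeps a known PDE and lets an NN represent a missing term, such as a turbulence closure [4, 17]. The resulting NN-PDE is calibrated by gradient descent, and each gradient requires solving one linear adjoint PDE [6]. Since the loss is non-convex, it is not evident that training fits the data, however wide the network is.

For linear elliptic PDEs, Sirignano, MacArt and Spiliopoulos [18] obtained convergence of time averages for a loss built from finitely many measurements. Riedl, Sirignano and Spiliopoulos [14] treated semilinear parabolic PDEs with the full least squares loss. Their main theorem states that, in the infinite-width limit, the trained solution converges weakly to the target. Related results concern networks that approximate the PDE solution itself, for linear [10, 15] and semilinear elliptic equations [19]. In [19] the trained network stays bounded in $H^2$, and one identifies its limit points. In the problem of [14] the trained network can be unbounded (Remark 6.2).

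We work in the setting of [14]. On $D_T=(0,T)\times D$, consider
$$
\partial_t u+\mathcal Lu-q(u)=g,\qquad u|_{[0,T]\times\partial D}=0,\qquad u(0)=f, \tag{1.1}
$$
where $q(u)$ stands for $q(t,x,u(t,x))$ and
$$
\mathcal Lu=-\sum_{i,j=1}^d\partial_{x_j}\big(a^{ij}\partial_{x_i}u\big)+\sum_{i=1}^d b^i\partial_{x_i}u+cu .
$$
Given a target $h$, the loss is $\mathcal J(u)=\frac12\|u-h\|_{L_2(D_T)}^2$, and the adjoint PDE is
$$
-\partial_t\widehat u+\mathcal L^\dagger\widehat u-q_u(u)\widehat u=u-h,\qquad \widehat u|_{[0,T]\times\partial D}=0,\qquad \widehat u(T)=0. \tag{1.2}
$$

Write $y=(t,x)$. The source is modeled by a network $N^{-\beta}\sum_{i=1}^N\gamma^i\sigma(w^i\cdot y+\eta^i)$ with $\beta\in(1/2,1)$. The triples $(\gamma^i,w^i,\eta^i)$ are drawn independently from a probability measure $\mu_0$. They are then trained by continuous-time gradient descent with learning rate $N^{2\beta-1}\alpha_\tau$, where $\tau$ is the training time. The infinite-width dynamics studied in [14] are
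$$
g^*_\tau=-\int_0^\tau\alpha_s\,T_{B_0}\widehat u^*_s\,ds, \tag{1.3}
$$
where $(u^*_\tau,\widehat u^*_\tau)$ solves (1.1)–(1.2) with $g=g^*_\tau$. Here $T_{B_0}$ is the integral operator on $L_2(D_T)$ associated with the neural tangent kernel [9]
$$
B_0(y,y')=\int\Big[\sigma(w\cdot y+\eta)\,\sigma(w\cdot y'+\eta)+\gamma^2\sigma'(w\cdot y+\eta)\,\sigma'(w\cdot y'+\eta)\,(y\cdot y'+1)\Big]d\mu_0(\gamma,w,\eta). \tag{1.4}
$$
We abbreviate
$$
\mathcal J^*_\tau=\mathcal J(u^*_\tau),\qquad \mathcal Q^*_\tau=(\widehat u^*_\tau,T_{B_0}\widehat u^*_\tau)_{L_2(D_T)},\qquad A_\tau=\int_0^\tau\alpha_s\,ds .
$$

**Theorem 1.1** (Strong global convergence of the NN-PDE). *Let Assumptions 2.1 and 2.2 hold, and let $(g^*_\tau,u^*_\tau,\widehat u^*_\tau)_{\tau\ge0}$ solve (1.1)–(1.3) in the sense of Definition 1.3. Then $\mathcal J^*_\tau$ is non-increasing, and*
$$
\frac{d}{d\tau}\mathcal J^*_\tau=-\alpha_\tau\mathcal Q^*_\tau\le0 \tag{1.5}
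$$
*for almost every $\tau$, including every continuity point of $\alpha$. Moreover, $\mathcal J^*_\tau\to0$, that is,*
$$
u^*_\tau\to h\quad\text{strongly in }L_2(D_T)\text{ as }\tau\to\infty .
$$

Theorem 1.1 contains the main theorem of [14], which is Theorem 1.3 there. The derivation of (1.3) from finite networks is a separate result [14, Theorem 1.1], which our proof does not use.

### 1.1 Contributions

To our knowledge, the only earlier proof of the weak convergence is that of [14], and strong convergence has not been shown before. The central task in [14] is to prove $\mathcal Q^*_\tau\to0$. This is done by introducing two further adjoint PDEs, estimating them by energy methods, $W^{1,2}_p$ theory and Morrey's inequality, deducing a regularity bound for $\mathcal Q^*_\tau$, and applying the stopping time argument of [1]. An eigenfunction expansion then leads to weak convergence.

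We avoid this task. Because the loss is monotone, it suffices to bound its average over training. For that purpose, the only property of $\mathcal Q^*_\tau$ we need is $\int_0^\infty\alpha_\tau\mathcal Q^*_\tau\,d\tau\le\mathcal J^*_0$, which is immediate from (1.5). A single identity, Lemma 4.1, yields both (1.5) and the inequality that we average. No PDE is differentiated in the training time.

The proof relies on three textbook facts from linear parabolic theory and on Hornik's theorem, each stated where it is used. It invokes no result of [14].

### 1.2 Organization

Section 2 lists the assumptions, outlines the argument and describes the earlier ideas on which it draws. Section 3 treats the kernel operator, and Section 4 the PDE. Section 5 proves (1.5), and Section 6 proves convergence. Appendix A shows that the training dynamics are well-posed.

### 1.3 Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(D_T)$, and $\|\cdot\|_\infty$ for the norm of $L_\infty(D_T)$. Let $\mathcal V=L_2([0,T],H^1_0(D))$, normed so that $\|v\|\le\|v\|_{\mathcal V}$. Its dual is $\mathcal V'=L_2([0,T],H^{-1}(D))$, with pairing $\langle\cdot,\cdot\rangle$. Set
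$$
\mathcal W=\{v\in\mathcal V:\partial_tv\in\mathcal V'\},\qquad \|v\|_{\mathcal W}=\|v\|_{\mathcal V}+\|\partial_tv\|_{\mathcal V'} .
$$
The operators $\mathcal L,\mathcal L^\dagger:\mathcal V\to\mathcal V'$ are defined by
$$
\langle\mathcal Lv,\phi\rangle=\langle\mathcal L^\dagger\phi,v\rangle=\int_{D_T}\Big(\sum_{i,j}a^{ij}\partial_{x_i}v\,\partial_{x_j}\phi+\sum_ib^i(\partial_{x_i}v)\phi+cv\phi\Big)dx\,dt .
$$

**Definition 1.2** (States and adjoints). A *state* with *source* $g\in L_2(D_T)$ is a function $u\in\mathcal W$ with $u(0)=f$ that satisfies the equation in (1.1) in $\mathcal V'$. Its *adjoint* is the function $\widehat u\in\mathcal W$ with $\widehat u(T)=0$ that satisfies the equation in (1.2) in $\mathcal V'$.

**Definition 1.3** (Training dynamics). A *solution* of (1.1)–(1.3) is a family of states $(u^*_\tau)_{\tau\ge0}$, with sources $g^*_\tau$ and adjoints $\widehat u^*_\tau$, such that $\tau\mapsto\widehat u^*_\tau$ is continuous in $L_2(D_T)$ and (1.3) holds.

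## 2 Discussion of the Main Result

### 2.1 Assumptions

The first two assumptions are in force throughout.

**Assumption 2.1** (PDE).

- **A1** $T<\infty$, the set $D\subset\mathbb R^d$ is open and bounded, $f\in L_2(D)$, and $h\in L_2(D_T)$.
- **A2** $a^{ij},\partial_{x_k}a^{ij},b^i,c\in L_\infty(D_T)$, and $\sum_{i,j}a^{ij}\xi_i\xi_j\ge\nu|\xi|^2$ on $D_T$ for some $\nu>0$ and all $\xi\in\mathbb R^d$.
- **A3** $q$ is measurable in $(t,x)$ and continuously differentiable in $u$, with $q(\cdot,\cdot,0)\in L_2(D_T)$ and $|q_u|\le c_q$.

**Assumption 2.2** (Network and learning rate).

- **B1** $\sigma\in C^1(\mathbb R)$ is non-constant, and $\sigma$ and $\sigma'$ are bounded.
- **B2** Under $\mu_0$, the weight $\gamma$ has a finite second moment, and the law of $(w,\eta)$ has support $\mathbb R^{d+2}$.
- **B3** $\alpha\ge0$ is measurable and locally bounded on $[0,\infty)$, and $A_\tau\to\infty$.

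The last assumption is used only for existence and uniqueness.

**Assumption 2.3** (Well-posedness). $q_u$ is Lipschitz continuous in $u$, uniformly in $(t,x)$.

All three follow from the hypotheses of [14]. We do not need a smooth boundary, Hölder continuous data, or a monotone and square-integrable learning rate.

### 2.2 Well-Posedness of the Training Dynamics

The weak solution considered in [14] is a solution in the sense of Definition 1.3, so Theorem 1.1 applies to it directly. To keep the paper self-contained, we also prove the following in Appendix A.

**Lemma 2.4** (Well-posedness). *Under Assumptions 2.1–2.3, the system (1.1)–(1.3) has exactly one solution, and $\tau\mapsto(u^*_\tau,\widehat u^*_\tau)$ is continuous in $\mathcal W\times\mathcal W$.*

### 2.3 Outline of the Convergence Proof

For every fixed state $v$ we find a constant $M$ such that
$$
\mathcal J^*_s\le\mathcal J(v)+(\widehat u^*_s,g^*_s)+M\|\widehat u^*_s\|\qquad\text{for all }s\ge0 .
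$$
We average this over $[0,\tau]$ with weight $\alpha_s$. The average of the left-hand side is at least $\mathcal J^*_\tau$. The average of $(\widehat u^*_s,g^*_s)$ is non-positive, because $T_{B_0}$ is symmetric and positive. The average of $\|\widehat u^*_s\|$ tends to zero, because the adjoints stay in a compact set, on which a small $\mathcal Q^*_s$ forces a small norm. Hence $\lim_\tau\mathcal J^*_\tau\le\mathcal J(v)$. Finally, the states are dense in $L_2(D_T)$.

**Remark 2.5** (Earlier ideas). For gradient flows of convex functions, integrating the convexity inequality against a fixed comparison point is classical [2]. See [16] for functions without minimizers and [13] for neural tangent kernel flows. For nonlinear least squares, similar comparisons underlie the local theory of the Landweber iteration under the tangential cone condition [7].

Closest to our argument is Kindermann's condition [11], which allows a convexity defect proportional to the squared gradient and controls it by the decrease of the loss. Our inequality (4.3) is of this kind. Here, however, the defect is measured by $\|\widehat u\|^2$, whereas the decrease of the loss controls only the weaker quantity $(\widehat u,T_{B_0}\widehat u)$. Lemma 3.2, a variant of Ehrling's lemma, connects the two.

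## 3 The NN Integral Operator $T_{B_0}$

We use Hornik's theorem [8, Theorem 5] in the following form. If $\sigma$ is continuous, bounded and non-constant, and a finite signed measure $\kappa$ on $\mathbb R^n$ satisfies $\int\sigma(w\cdot y+\eta)\,d\kappa(y)=0$ for all $(w,\eta)$, then $\kappa=0$. The next lemma and its proof are standard, see [14, 18].

**Lemma 3.1** (Positivity). *The operator $T_{B_0}$ is bounded from $L_2(D_T)$ to $L_\infty(D_T)$ and self-adjoint on $L_2(D_T)$. It satisfies $(\phi,T_{B_0}\phi)>0$ for all $\phi\ne0$.*

*Proof.* The kernel (1.4) is bounded and symmetric, which gives the first two claims. By Fubini's theorem, the second summand in (1.4) contributes an integral of squares to $(\phi,T_{B_0}\phi)$. Therefore
$$
(\phi,T_{B_0}\phi)\ge\int\Big(\int_{D_T}\sigma(w\cdot y+\eta)\phi(y)\,dy\Big)^2d\mu_0 .
$$
The inner integral is continuous in $(w,\eta)$. If the right-hand side is zero, then by B2 the inner integral vanishes for all $(w,\eta)$, and Hornik's theorem gives $\phi=0$. ∎

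The following consequence takes the place of a spectral gap.

**Lemma 3.2** (Lower bound on compact sets). *Let $K\subset L_2(D_T)$ be compact and let $\varepsilon>0$. There is $C_\varepsilon\in[0,\infty)$ such that*
$$
\|\phi\|\le\varepsilon+C_\varepsilon(\phi,T_{B_0}\phi)\qquad\text{for all }\phi\in K .
$$

*Proof.* By Lemma 3.1, the ratio $\|\phi\|/(\phi,T_{B_0}\phi)$ is continuous, hence bounded, on the compact set $\{\phi\in K:\|\phi\|\ge\varepsilon\}$. For the remaining $\phi$ the claim is trivial. ∎

## 4 PDE Considerations

We use three classical facts.

- **P1** (Integration by parts [5, Section 5.9.2]). The space $\mathcal W$ embeds continuously into $C([0,T],L_2(D))$. If $v,\phi\in\mathcal W$ and $v(0)=\phi(T)=0$, then $\langle\partial_tv,\phi\rangle=-\langle\partial_t\phi,v\rangle$.
- **P2** (Linear equations and the energy estimate [3, Theorem 10.9], [5, Section 7.1.2]). Let $\|m\|_\infty\le c_q$, $F\in L_2(D_T)$ and $v_0\in L_2(D)$. The problem $\partial_tv+\mathcal Lv-mv=F$, $v(0)=v_0$, has a unique solution $v\in\mathcal W$. It satisfies $\|v\|_{\mathcal W}\le C_0(\|F\|+\|v_0\|_{L_2(D)})$, where $C_0=C_0(T,D,\mathcal L,c_q)$. By time reversal, the same holds for $-\partial_tv+\mathcal L^\dagger v-mv=F$, $v(T)=v_0$.
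- **P3** (Aubin–Lions lemma [12, Chapter 1, Theorem 5.1]). Bounded subsets of $\mathcal W$ are relatively compact in $L_2(D_T)$.

**Lemma 4.1** (Comparison of two states). *Let $u$ and $v$ be states with sources $g$ and $\widetilde g$, and let $\widehat u$ be the adjoint of $u$. Put*
$$
m=\int_0^1q_u\big(u+r(v-u)\big)\,dr,\qquad \rho=m-q_u(u),
$$
*so that $|m|\le c_q$ and $|\rho|\le2c_q$. Then*
$$
\|v-u\|_{\mathcal W}\le C_0\|\widetilde g-g\| \tag{4.1}
$$
*and*
$$
\mathcal J(v)-\mathcal J(u)=(\widehat u,\widetilde g-g)+(\rho\widehat u,v-u)+\tfrac12\|v-u\|^2 . \tag{4.2}
$$
*In particular,*
$$
\mathcal J(v)-\mathcal J(u)\ge(\widehat u,\widetilde g-g)-2c_q^2\|\widehat u\|^2 . \tag{4.3}
$$

*Proof.* Let $\delta=v-u$. Since $q(v)-q(u)=m\delta$, we have
$$
\partial_t\delta+\mathcal L\delta-m\delta=\widetilde g-g,\qquad\delta(0)=0, \tag{4.4}
$$
and P2 gives (4.1). Testing (1.2) with $\delta$ and using P1 and (4.4), we obtain
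$$
(u-h,\delta)=\langle\partial_t\delta+\mathcal L\delta-q_u(u)\delta,\widehat u\rangle=(\widetilde g-g+\rho\delta,\widehat u).
$$
As $\mathcal J(v)-\mathcal J(u)=(u-h,\delta)+\frac12\|\delta\|^2$, this proves (4.2). Completing the square gives
$$
(\rho\widehat u,\delta)+\tfrac12\|\delta\|^2\ge-\tfrac12\|\rho\widehat u\|^2\ge-2c_q^2\|\widehat u\|^2,
$$
which proves (4.3). ∎

**Lemma 4.2** (Density of states). *If $u$ is a state, then so is $u+\phi$ for every $\phi\in C_c^\infty(D_T)$. These states are dense in $L_2(D_T)$.*

*Proof.* The function $u+\phi$ lies in $\mathcal W$ and has initial value $f$. If $g$ is the source of $u$, then $u+\phi$ solves (1.1) with source
$$
g+\partial_t\phi+\mathcal L\phi-q(u+\phi)+q(u),
$$
which lies in $L_2(D_T)$ by A2 and A3. Density follows from that of $C_c^\infty(D_T)$. ∎

## 5 Decay of the Loss $\mathcal J^*_\tau$

In this section and the next, we fix a solution of (1.1)–(1.3).

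**Proposition 5.1** (Decay of the loss). *The function $\tau\mapsto\mathcal J^*_\tau$ is locally Lipschitz and non-increasing, and (1.5) holds at every $\tau$ with $\frac{d}{d\tau}A_\tau=\alpha_\tau$. Moreover,*
$$
\int_0^\infty\alpha_s\mathcal Q^*_s\,ds\le\mathcal J^*_0\qquad\text{and}\qquad\sup_{s\ge0}\|\widehat u^*_s\|_{\mathcal W}\le C^{\widehat u}:=C_0\sqrt{2\mathcal J^*_0}. \tag{5.1}
$$

*Proof.* By (1.3), $g^*_\tau$ is locally Lipschitz in $\tau$ with values in $L_2(D_T)$. By (4.1) so is $u^*_\tau$, and hence $\mathcal J^*_\tau$ is locally Lipschitz.

Fix $\tau$ with $\frac{d}{d\tau}A_\tau=\alpha_\tau$, and let $s\to\tau$. Since $\widehat u^*$ is continuous, (1.3) gives
$$
g^*_s-g^*_\tau=-(s-\tau)\,\alpha_\tau T_{B_0}\widehat u^*_\tau+o(|s-\tau|)\quad\text{in }L_2(D_T).
$$
Apply (4.2) with $u=u^*_\tau$ and $v=u^*_s$, and write $\rho_s$ for the corresponding $\rho$. Every sequence $s_n\to\tau$ has a subsequence along which $u^*_{s_n}\to u^*_\tau$ almost everywhere, and then $\rho_{s_n}\to0$ almost everywhere by A3. Dominated convergence therefore gives $\|\rho_s\widehat u^*_\tau\|\to0$. As $\|u^*_s-u^*_\tau\|=O(|s-\tau|)$, the last two terms of (4.2) are $o(|s-\tau|)$. Thus
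$$
\mathcal J^*_s-\mathcal J^*_\tau=-(s-\tau)\,\alpha_\tau\mathcal Q^*_\tau+o(|s-\tau|).
$$
Since $\mathcal Q^*_\tau\ge0$ by Lemma 3.1, this is (1.5).

The condition on $\tau$ holds almost everywhere. Integrating (1.5) gives monotonicity and the first bound in (5.1). The second follows from P2 applied to (1.2), because $\|u^*_s-h\|^2=2\mathcal J^*_s\le2\mathcal J^*_0$. ∎

The condition $\frac{d}{d\tau}A_\tau=\alpha_\tau$ holds at every continuity point of $\alpha$. At a jump of a monotone learning rate, the same computation gives the one-sided versions of (1.5).

## 6 Convergence of the Solution $u^*_\tau$

*Proof of Theorem 1.1.* In view of Proposition 5.1, it remains to show that $\mathcal J^*_\tau\to0$. Fix a state $v$ with source $\widetilde g$, and fix $\varepsilon>0$.

**Step 1: Comparison with $v$.** By (4.3) with $u=u^*_s$, the Cauchy–Schwarz inequality and (5.1),
$$
\mathcal J^*_s\le\mathcal J(v)+(\widehat u^*_s,g^*_s)+M\|\widehat u^*_s\|,\qquad M:=\|\widetilde g\|+2c_q^2C^{\widehat u}. \tag{6.1}
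$$

**Step 2: The term $(\widehat u^*_s,g^*_s)$.** Let $z_\tau=\int_0^\tau\alpha_s\widehat u^*_s\,ds$. By (1.3) and the symmetry and positivity of $T_{B_0}$,
$$
\int_0^\tau\alpha_s(\widehat u^*_s,g^*_s)\,ds=-\int_0^\tau\!\!\int_0^s\alpha_s\alpha_r\,(\widehat u^*_s,T_{B_0}\widehat u^*_r)\,dr\,ds=-\tfrac12(z_\tau,T_{B_0}z_\tau)\le0. \tag{6.2}
$$

**Step 3: The term $\|\widehat u^*_s\|$.** By (5.1) and P3, all the adjoints $\widehat u^*_s$ lie in one compact subset of $L_2(D_T)$. Lemma 3.2 gives $\|\widehat u^*_s\|\le\varepsilon+C_\varepsilon\mathcal Q^*_s$ for all $s\ge0$. Hence, by (5.1),
$$
\int_0^\tau\alpha_s\|\widehat u^*_s\|\,ds\le\varepsilon A_\tau+C_\varepsilon\mathcal J^*_0 . \tag{6.3}
$$

**Step 4: Averaging.** Multiply (6.1) by $\alpha_s$ and integrate over $[0,\tau]$. Monotonicity of the loss, (6.2) and (6.3) give, whenever $A_\tau>0$,
$$
\mathcal J^*_\tau\le\frac1{A_\tau}\int_0^\tau\alpha_s\mathcal J^*_s\,ds\le\mathcal J(v)+M\varepsilon+\frac{MC_\varepsilon\mathcal J^*_0}{A_\tau}.
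$$
The constant $M$ depends on neither $\tau$ nor $\varepsilon$. Letting first $\tau\to\infty$ and then $\varepsilon\to0$, we obtain
$$
\lim_{\tau\to\infty}\mathcal J^*_\tau\le\mathcal J(v)=\tfrac12\|v-h\|^2 .
$$
By Lemma 4.2, applied to $u^*_0$, the state $v$ can be chosen arbitrarily close to $h$. Hence the limit is zero. ∎

We close with three remarks, none of which is needed for the proof.

**Remark 6.1** (Comparison with [14]). By P2, $\|\widehat u^*_\tau\|_{\mathcal W}\le C_0\|u^*_\tau-h\|\to0$. The limits $\mathcal Q^*_\tau\to0$ and $\widehat u^*_\tau\rightharpoonup0$, which are the main intermediate results of [14], are thus consequences of Theorem 1.1.

Compactness is also relevant to the earlier argument. The proof of [14, Proposition 9.2] passes to the limit in $(\widehat u^*_\tau,q_u(u^*_\tau)\phi)$ using $\widehat u^*_\tau\rightharpoonup0$. Since the second factor depends on $\tau$, this step needs more than weak convergence. It is justified by (5.1) and P3.

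**Remark 6.2** (The source need not converge). If $h\notin\mathcal W$, then $\|g^*_\tau\|\to\infty$. Otherwise (4.1) would bound $u^*_\tau$ in the reflexive space $\mathcal W$ along a sequence $\tau_n\to\infty$, and the limit $h$ would lie in $\mathcal W$. This is why Step 2 uses the sign of the integral rather than a bound on $g^*_s$.

**Remark 6.3** (Finite networks). Let $u^N_\tau$ be the state trained with $N$ neurons. Under its hypotheses, [14, Theorem 1.1] gives $\mathbb E\|u^N_\tau-u^*_\tau\|\to0$ for each $\tau$. The finite-width loss is non-increasing along its gradient flow, so
$$
\limsup_{N\to\infty}\ \mathbb E\sup_{s\ge\tau}\|u^N_s-h\|\le\|u^*_\tau-h\|.
$$
By strong convergence, the right-hand side tends to zero as $\tau\to\infty$. The limits in width and training time can therefore be taken in either order. This use of monotonicity follows [19].

## Appendix A. Well-Posedness of the Training Dynamics

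*Proof of Lemma 2.4.* We show that (1.3) is an ordinary differential equation in $L_\infty(D_T)$ to which the Picard–Lindelöf theorem applies.

**Step 1: Each source has a unique state.** Fix $g\in L_2(D_T)$. For $\zeta\in C([0,T],L_2(D))$, let $\Phi\zeta\in\mathcal W$ be the solution of $\partial_tv+\mathcal Lv=q(\zeta)+g$, $v(0)=f$. Its values up to time $t$ depend only on those of $\zeta$ up to time $t$. Hence P1, P2 and A3 give
$$
\|(\Phi\zeta_1-\Phi\zeta_2)(t)\|_{L_2(D)}^2\le C\int_0^t\|(\zeta_1-\zeta_2)(t')\|_{L_2(D)}^2\,dt' .
$$
The iterate $\Phi^n$ therefore has Lipschitz constant at most $((CT)^n/n!)^{1/2}$ on $C([0,T],L_2(D))$, and is a contraction for large $n$. So $\Phi$ has a unique fixed point, which is the state $u[g]$. By P2 this state has a unique adjoint $\widehat u[g]$.

**Step 2: The state is Lipschitz in $L_\infty$.** We use Stampacchia's truncation argument. Let $g,\widetilde g\in L_\infty(D_T)$, and set
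$$
k=\|\widetilde g-g\|_\infty,\qquad \lambda=1+c_q+\|c\|_\infty,\qquad \delta=u[\widetilde g]-u[g],\qquad \zeta=e^{-\lambda t}\delta .
$$
By (4.4),
$$
\partial_t\zeta+\mathcal L\zeta+(\lambda-m)\zeta=e^{-\lambda t}(\widetilde g-g),\qquad\zeta(0)=0 .
$$
Test this equation on $(0,t)$ with $p=(\zeta-k)^+\in\mathcal V$. The time derivative contributes $\frac12\|p(t)\|^2_{L_2(D)}-\frac12\|p(0)\|^2_{L_2(D)}$. This chain rule is clear for functions in $C^1([0,T],H_0^1(D))$ and extends to $\mathcal W$ by density.

We have $p(0)=0$. On $\{p>0\}$ we have $\nabla_x\zeta=\nabla_xp$ and $(c+\lambda-m)\zeta\ge k\ge e^{-\lambda t}(\widetilde g-g)$. By A2 and Young's inequality,
$$
\tfrac12\|p(t)\|^2_{L_2(D)}\le\int_0^t\!\!\int_D\big(-\nu|\nabla_xp|^2+|b|\,|\nabla_xp|\,p\big)\,dx\,dt'\le C\int_0^t\|p(t')\|_{L_2(D)}^2\,dt' .
$$
Grönwall's inequality gives $p=0$. Exchanging $g$ and $\widetilde g$, we conclude that
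$$
\|\delta\|_\infty\le e^{\lambda T}\|\widetilde g-g\|_\infty. \tag{A.1}
$$

**Step 3: The adjoint is locally Lipschitz.** The difference $\widehat u[\widetilde g]-\widehat u[g]$ solves the backward problem in P2 with zero terminal value, coefficient $q_u(u[\widetilde g])$, and right-hand side
$$
\delta+\big(q_u(u[\widetilde g])-q_u(u[g])\big)\widehat u[g].
$$
Assumption 2.3 and (A.1) yield
$$
\|\widehat u[\widetilde g]-\widehat u[g]\|_{\mathcal W}\le C\big(1+\|\widehat u[g]\|\big)\|\widetilde g-g\|_\infty. \tag{A.2}
$$
Taking $g=0$ shows that $\|\widehat u[\widetilde g]\|\le C(1+\|\widetilde g\|_\infty)$.

**Step 4: Conclusion.** By Step 3 and Lemma 3.1, the vector field $X(g)=-T_{B_0}\widehat u[g]$ on $L_\infty(D_T)$ is Lipschitz on bounded sets and grows at most linearly. Hence $G'=X(G)$, $G(0)=0$, has a solution on $[0,\infty)$, and $g^*_\tau=G(A_\tau)$ satisfies (1.3). Its state and adjoint are continuous in $\mathcal W$ by (4.1) and (A.2).

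For uniqueness, let $g^1,g^2$ be the sources of two solutions. By (1.3) and Lemma 3.1, both are continuous in $L_\infty(D_T)$. On every bounded interval we therefore have
$$
\|g^1_\tau-g^2_\tau\|_\infty\le C\int_0^\tau\alpha_s\|g^1_s-g^2_s\|_\infty\,ds,
$$
and Grönwall's inequality gives $g^1=g^2$. ∎
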